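# Central Moments of Additive Multinomial Statistics, up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many statistics of a discrete sample have the form $T=\sum_i f_i(N_i)$, where the $N_i$ are multinomial counts. We determine the norm $\|T-\mathbb ET\|_d$ up to absolute constant factors, for every real $d\ge2$ and with no assumption on the sample size, the cell probabilities or the functions $f_i$. The answer is given by two convex minimisations in two variables. They involve only binomial expectations and one trinomial expectation. This is a multinomial counterpart of Latała's theorem on independent sums.

The lower bound rests on a structural theorem. Once the two likeliest cells are treated as one block, the identity $\sum_iN_i=n$ is the only source of cancellation between cells. As an application we obtain a closed-form two-sided estimate for Pearson's statistic, valid for all cell probabilities and all even orders $d\le n$.

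**Keywords:** Multinomial Distribution · Moment Inequalities · Pearson's Statistic.

## 1 Introduction

### 1.1 Background and Related Work

Throw $n$ balls independently into $k$ cells, and let $N_i$ count the balls in cell $i$. Pearson's statistic, the likelihood ratio, the empirical entropy, the number of collisions and the missing mass are all *additive statistics* $T=\sum_if_i(N_i)$. The moment method turns estimates of their central moments into finite-sample guarantees.

Skorski [15] treated a single count. He expanded its central moments into non-negative terms and used the expansion to estimate their $d$-th roots up to constants; see also [16]. For sums of independent variables, two-sided estimates are provided by Latała's theorem [10]. The summands of $T$ are dependent, and the available tools give only partial answers.

- Exact formulas exist for mixed multinomial moments [12] and for low moments of Pearson's statistic [7]. They do not reveal the order of growth.
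- Central limit theorems [8, 11] show that a multiple of $\sum_iN_i$ must be subtracted before $T$ is compared with an independent sum. They are asymptotic and need regularity assumptions.
- Negative association [4, 13] bounds $T$ by an independent sum when all $f_i$ are monotone in the same direction. It gives no lower bound.
- Inequalities for $U$-statistics [6] cover Pearson's statistic, and there are dedicated estimates for the relative entropy [1]. These too are upper bounds.

I know of no earlier two-sided estimate, uniform in the order of the moment, for general additive statistics.

### 1.2 Summary of Contributions

For real orders $d\ge2$ and with absolute constants, this paper proves:

- a **two-sided moment formula** for every additive statistic;
- a **no-cancellation theorem**, which bounds partial sums by the whole sum after one linear correction, provided the two likeliest cells stay together;
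- a **comparison with independent binomials** that needs no monotonicity;
- a **closed form for Pearson's statistic**, for even $d\le n$.

### 1.3 Preliminaries

**Multinomial Counts.** Let $n\ge1$, $k\ge2$, and let the cell probabilities be $p_1\ge\dots\ge p_k>0$. The positions of the balls are $\omega_1,\dots,\omega_n$. The count $N_i$ has mean $\lambda_i=np_i$ and law $\mu_i=\mathrm{Binom}(n,p_i)$. Given functions $f_i:\{0,\dots,n\}\to\mathbb R$, put
$$W_i=f_i(N_i)-\mathbb Ef_i(N_i),\qquad \delta_i=N_i-\lambda_i .$$
A set in the subscript denotes a sum, as in $p_A,N_A,W_A,\delta_A$. Note that $\sum_i\delta_i=0$.

We write $\|X\|_d=(\mathbb E|X|^d)^{1/d}$, and $d\ge2$ throughout. The symbols $c,C,\lesssim,\asymp,O(\cdot)$ involve absolute constants only. The $\varepsilon_i$ are independent random signs.

**Independent Sums.** We use two results of Latała [10]. For independent symmetric $Y_i$,
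$$\Big\|\sum_iY_i\Big\|_d\asymp\inf\Big\{t>0:\ \sum_i\log\mathbb E|1+Y_i/t|^d\le d\Big\}.\tag{1}$$
For $n\ge d$ independent copies of a symmetric $Y$,
$$\Big\|\sum_{l\le n}Y_l\Big\|_d\asymp\sup_{2\le s\le d}\frac ds\Big(\frac nd\Big)^{1/s}\|Y\|_s .\tag{2}$$
By symmetrisation, (2) also holds for centred $Y$.

**A One-Sided Functional.** For a finite family $X=(X_i)$ define the following variant of (1):
$$\langle X\rangle=\inf_{t>0}\Big\{t+\sum_i\big(\|(t+X_i)_+\|_d-t\big)\Big\}.$$
It depends only on the marginal laws, and it is positively homogeneous and subadditive. We also use the non-negative convex function $\varphi(x)=(1+x)_+^d-1-dx$.

### 1.4 Results

#### General Additive Statistics

Let $\mathcal B$ consist of the blocks $\{1,2\},\{3\},\dots,\{k\}$.

**Theorem 1 (Two-Sided Moment Formula).** For all $n$, $(p_i)$, $(f_i)$ and real $d\ge2$,
$$c\,M_d\le\|T-\mathbb ET\|_d\le60\,M_d,$$
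where
$$M_d=\max_{\pm}\ \inf_{t>0,\ \theta\in\mathbb R}\Big\{t+\sum_{B\in\mathcal B}\big(\|(t\pm W_B-\theta\delta_B)_+\|_d-t\big)\Big\}.$$

The expression in braces is convex in $(t,\theta)$.

*Remark 1 (The block is needed).* If $k=2$ and $f_2(j)=-f_1(n-j)$, then $T=0$ whatever $f_1$ is. The formula with singleton blocks misses this cancellation.

*Remark 2 (Each tail needs its own multiplier).* Take $n=1$, an even number of equally likely cells, and $f_i(j)=(-1)^ij$. Then $\|T\|_d=1$. With independent counts and large $k$, the norm of $\sum_i(W_i-\theta\delta_i)$ is at least of order $d/\log d$ for every $\theta$. So the single regression coefficient of the limit theorems cannot describe high moments.

The main step towards the lower bound is the following.

**Theorem 2 (No Cancellation).** In the setting of Theorem 1 there is a number $\theta_0$, which may depend on $d$, such that
$$\|W_A-\theta_0\delta_A\|_d\lesssim\|T-\mathbb ET\|_d$$
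for every union $A$ of blocks from $\mathcal B$.

The proof of the upper bound also removes monotonicity from the comparison with independent sums, at the cost of a constant.

**Theorem 3 (Comparison with Independent Counts).** Let $T^*=\sum_if_i(N_i^*)$, where the $N_i^*\sim\mu_i$ are independent. For arbitrary $f_i$ and real $d\ge2$,
$$\|T-\mathbb ET\|_d\lesssim\|T^*-\mathbb ET^*\|_d.$$

#### Pearson's Statistic

Let $\chi^2=\sum_i\delta_i^2/\lambda_i$, whose mean is $k-1$.

**Theorem 4 (Moments of Pearson's Statistic).** For all $(p_i)$ and all even $d$ with $2\le d\le n$,
$$\|\chi^2-(k-1)\|_d\asymp d+A_1+A_2+A_3,$$
where
$$A_1=\max_{j=2,\dots,d}j^{2-j/d}\Big(\sum_i\lambda_i^{j-d}\Big)^{1/d},\qquad A_2=\sup_{2\le s\le d}\frac ds\Big(\frac1d\sum_i\lambda_i^{2-s}\Big)^{1/s},$$
$$A_3=\sup_{2\le s\le d}\frac ds\Big(\frac1d\sum_i\lambda_i\Big|\frac1{\lambda_i}-\frac kn\Big|^s\Big)^{1/s}.$$

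The term $A_1$ comes from one crowded cell, $A_2$ from many separate collisions, and $A_3$ from the unequal weights of single balls.

**Corollary 1.** If moreover $\lambda=\min_i\lambda_i\ge1$, then
$$\|\chi^2-(k-1)\|_d\asymp\sqrt{dk}+d+\frac{d^2}{\lambda\log^2(2+d/\lambda)}.$$

The first two terms give the order for the limiting chi-square law. The third shows when that law underestimates the moments.

### 1.5 Organization

Section 2 proves Theorems 1–3. Section 3 treats Pearson's statistic, and Section 4 lists what remains open.

## 2 Proofs

### 2.1 Upper Bound in Theorem 1, and Proof of Theorem 3

In this subsection the blocks $B$ form an arbitrary partition of the cells. The first lemma is an inequality of Brascamp–Lieb type. Its proof is the semigroup argument of [2, 3].

**Lemma 1.** If $g_B>0$ is a function of $(N_i)_{i\in B}$, then $\mathbb E\prod_Bg_B\le\prod_B\|g_B\|_2$.

*Proof.* Throw each ball afresh at rate one. This chain has the multinomial as its stationary law. Let $P_t$ be its semigroup and $\mathcal L$ its generator. The counts in one block form a Markov chain by themselves, so $u_B=P_t(g_B^2)$ depends only on those counts.

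A jump multiplies each $u_B$ by a factor $r_B$, and at most two of these factors differ from 1. The AM–GM inequality gives $\sum_B(r_B-1)/2\ge\prod_Br_B^{1/2}-1$. Hence $F=\prod_Bu_B^{1/2}$ satisfies $\partial_tF\ge\mathcal LF$, and $\mathbb EF$ is non-decreasing in $t$. Compare $t=0$ with $t\to\infty$. ∎

**Proposition 1.** If $X_B$ is a centred function of $(N_i)_{i\in B}$, then $\|(\sum_BX_B)_+\|_d\le40\langle X\rangle$.

*Proof.* By homogeneity we may assume $\langle X\rangle<1$ and prove the bound 40. Each term $\|(t+X_B)_+\|_d-t$ is non-negative and non-increasing in $t$. Therefore $\sum_B(\|(1+X_B)_+\|_d-1)\le1$, and so
$$\prod_B\big(1+\mathbb E\varphi(X_B)\big)\le e^d.\tag{3}$$

*Small values.* Put $K=4e$ and $s=d/(2+2K)$. We claim that
$$e^{s\min(x,K)}\le1+sx+\varphi(x)\qquad(x\in\mathbb R).$$
The two sides agree to first order at 0. On $[0,K]$ their second derivatives satisfy $s^2e^{sx}\le s^2(1+x)^d\le d(d-1)(1+x)^{d-2}$. Beyond $K$ the right side increases. For $x=-y<0$, compare derivatives in $y$, using $s(1-e^{-sy})\le d(1-(1-y)_+^{d-1})$.

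Lemma 1 and (3) now give $\mathbb E\exp(\frac s2\sum_B\min(X_B,K))\le e^{d/2}$. Since $y_+^d\le(2d/(es))^de^{sy/2}$, the positive part of the truncated sum has norm at most $4(1+K)/\sqrt e<29$.

*Large values.* Let $q(x)=\sum_B\mathbb P(X_B>x)$. We have $\varphi(x)\ge x_+^d$, so (3) yields
$$\int_0^\infty d\,x^{d-1}q(x)\,\mathrm dx\le e^d,\qquad q(x)\le4^{-d}\quad(x\ge K).$$
Let $X_{(r)}$ be the $r$-th largest of the $X_B$. For $x\ge K$ with $q(x)>0$, apply Lemma 1 with $g_B=q(x)^{-1/2}$ on $\{X_B>x\}$ and $g_B=1$ elsewhere. Markov's inequality gives
$$\mathbb P(X_{(r)}>x)\le\sqrt e\,q(x)^{r/2}.$$
Integrating, $\|(X_{(r)}-K)_+\|_d\le e^{5/4}2^{2-r}$ for $r\ge2$. The union bound gives the bound $e$ for $r=1$. These bounds sum to less than 10. ∎

For every $\theta$, the family $X_B=\pm W_B-\theta\delta_B$ has sum $\pm(T-\mathbb ET)$. Proposition 1 therefore gives $\|T-\mathbb ET\|_d\le2^{1/d}\cdot40M_d\le60M_d$.

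For Theorem 3, take singleton blocks. Apply (1) to independent variables $Y_i$, each distributed as the difference of two independent copies of $W_i$. This gives $t\lesssim\|T^*-\mathbb ET^*\|_d$ with $\sum_i\log\|1+Y_i/t\|_d\le1$. By Jensen's inequality, $1\le\|(1\pm W_i/t)_+\|_d\le\|1+Y_i/t\|_d$. Hence $\langle\pm W\rangle\le et$, and Proposition 1 applies. ∎

We record one more consequence. For arbitrary functions $Y_i$ of $N_i$ and any $\tau>0$,
$$\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_d\lesssim\tau\Big(1+\frac1d\sum_i\mathbb E\varphi(|Y_i|/\tau)\Big).\tag{4}$$
Indeed, let $X_i=\pm(Y_i-\mathbb EY_i)/(2\tau)$. Then $\|(1+X_i)_+\|_d-1\le\mathbb E\varphi(X_i)/d$. By convexity and $\varphi(x)\le\varphi(|x|)$, this is at most $\mathbb E\varphi(|Y_i|/\tau)/d$.

### 2.2 Stability for Three Cells

We show that if an additive function of three counts is small, then its part on a cell that is not much likelier than either of the others is nearly affine. We begin with a variant of the Hyers–Skof stability theorem for additive functions [9, 14], allowing a variable error.

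**Lemma 2.** Let $I$ be a finite interval of integers, $g:I\to\mathbb R$, and let $w:I\to[0,\infty)$ have average $\bar w$. Suppose that
$$|g(z)-g(z-u)-g(z-v)+g(z-u-v)|\le w(z)+w(z-u)+w(z-v)+w(z-u-v)$$
whenever $u,v\ge0$ and $z,z-u-v\in I$. Then $|g-\ell|\le w+47\bar w$ on $I$ for some affine $\ell$.

*Proof.* We may take $I=\{0,\dots,R\}$ with $R\ge2$. Put $H=\lfloor2R/3\rfloor$ and let $x$ be uniform on $\{0,\dots,R-H\}$. For $0\le h\le H$ define $D(h)=\mathbb E[g(x+h)-g(x)]$. Since $\mathbb Ew(x+h)\le3\bar w$, the hypothesis gives
$$|g(z+h)-g(z)-D(h)|\le w(z)+w(z+h)+6\bar w\qquad(z,z+h\in I).\tag{5}$$
Take $z=x+h'$ and average. This shows $|D(h+h')-D(h)-D(h')|\le12\bar w$ for $h+h'\le H$.

Subtract a linear function from $g$ so that $D(H)=0$. Let $|D|$ attain its maximum $M$ at $h$. The number $y=\min(h,H-h)$ satisfies $|D(y)|\ge M-12\bar w$. Hence $M\ge|D(2y)|\ge2M-36\bar w$, that is, $M\le36\bar w$.

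The interval $[R-H,H]$ contains at least $(R+1)/5$ integers. So it contains some $z_0$ with $w(z_0)\le5\bar w$. Every $z\in I$ is within distance $H$ of $z_0$, and (5) gives $|g(z)-g(z_0)|\le w(z)+47\bar w$. ∎

**Lemma 3.** Let $(X,Y,Z)$ be trinomial counts with $n$ trials and positive means $\alpha_1,\alpha_2,\lambda$, where $\lambda\le20\min(\alpha_1,\alpha_2)$. If $G=g_1(X)+g_2(Y)+g(Z)$ satisfies $\|G\|_d\le1$, then $\|g(Z)-\ell(Z)\|_d\lesssim1$ for some affine $\ell$.

*Proof.* Let $\mu$ be the law of $Z$. Put $\eta=\lambda/(n-\lambda)\le10$ and $\sigma=1+\sqrt\lambda$. Then
$$\frac{\mu(z)}{\mu(z-1)}=\frac{\eta(n-z+1)}z=\frac{\lambda-\eta(z-1-\lambda)}z.\tag{6}$$
The law $\mu$ is log-concave and has a mode $m$ with $|m-\lambda|<1$.

*Step 1: moving balls.* Call $\lambda X/\alpha_1$ and $\lambda Y/\alpha_2$ the *loads* of the first two cells. One ball changes a load by at most 20. Moving a ball from the third cell to another cell multiplies the probability of the outcome by
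$$\frac{\text{count of the third cell before the move}}{\text{load of the receiving cell after the move}}.\tag{7}$$

Given $Z=z$, each load has mean $\lambda-\eta(z-\lambda)$ and variance at most $220\lambda$. Call an outcome $(x,y,z)$ *typical* if both loads are within $30\sqrt\lambda$ of this mean. By Chebyshev's inequality, typical outcomes have conditional probability at least $1/2$.

For integers $u,v$, the second difference $\Delta=g(z)-g(z-u)-g(z-v)+g(z-u-v)$ equals
$$G(x,y,z)-G(x+u,y,z-u)-G(x,y+v,z-v)+G(x+u,y+v,z-u-v).$$
Say that $(z,u,v)$ has *cost* $\Gamma\ge1$ if, for every typical $(x,y,z)$, each of the three shifted outcomes has probability at least $\Gamma^{-d}\,\mathbb P(x,y,z)$.

Put $b(z)=\mathbb E[|G|^d;Z=z]^{1/d}$, so that $\sum_zb(z)^d\le1$. If the cost is $\Gamma$, Minkowski's inequality over the typical outcomes gives
$$\mu(z)^{1/d}|\Delta|\le2\Gamma\big(b(z)+b(z-u)+b(z-v)+b(z-u-v)\big).\tag{8}$$

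*Step 2: the central interval.* Let $L$ be a large absolute constant, and let $C_L$ denote constants depending only on $L$. Consider the interval
$$I=\{z:\mu(z)\ge e^{-Ld}\mu(m)\}.$$
If $|z-\lambda|=s\ge4$, then by (6) at least $s/4$ of the steps from $m$ to $z$ divide $\mu$ by $1+s/(2\lambda)$ or more. Hence $|z-\lambda|\le\rho:=C_L(\sqrt{\lambda d}+d)$ on $I$.

Let $u,v\ge0$ and $z,z-u-v\in I$. Each shifted outcome is reached by $h\le2\rho$ moves. In (7), the numerators are distinct positive integers in $I$, and the denominators are at most $\lambda+O(\rho)$. There are two cases.

- If $\rho\le\lambda/2$, the product of the factors is at least $e^{-O(\rho^2/\lambda)}\ge e^{-C_Ld}$.
- Otherwise $\lambda+\rho\le C_Ld$, and the product is at least $h!/(C_Ld)^h\ge e^{-C_Ld}$.

So the cost is at most $C_L$. By (8), Lemma 2 applies with $w=C_L\,\mu(m)^{-1/d}b$. Subtract the resulting affine function from $g$; this does not change $\Delta$. We obtain
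$$\sum_{z\in I}\mu(z)|g(z)|^d\le48^d\mu(m)\sum_{z\in I}w(z)^d\le C_L^d.\tag{9}$$
If $I=\{0\}$, we instead subtract the affine function that agrees with $g$ at 0 and 1, and enlarge $I$ to $\{0,1\}$. The left side of (9) is then zero.

*Step 3: points close to the mode.* Suppose $z\ge0$ and $0<m-z<140\sigma$. Then (6) writes $\mu(m)/\mu(z)$ as a product of $O(\sigma)$ factors, each at most $1+O(1/\sigma)$. Hence $z\in I$ if $L$ is large.

If $1\le m<n$, then (6) gives $\mu(m+1)/\mu(m)\ge\frac14\,\mu(m)/\mu(m-1)\ge\frac14$, so $m+1\in I$. If $m=0$, then $1\in I$ by construction. Thus every $z\in\{0,\dots,n\}\setminus I$ has $s:=|z-m|\ge2$, and $s\ge140\sigma$ when $z<m$.

*Step 4: the tails.* For $z\notin I$ take $u=v=\operatorname{sgn}(z-m)\lceil s/80\rceil$. Then $2|u|\le s$. We check that the cost is $O(1)$.

- If $z>m$, the numerators in (7) are at least $\max(m+1,\lambda+s/2-2)$ and the denominators are at most $\lambda+s/4+30\sigma$. For $s\ge140\sigma$ all factors are at least 1. For smaller $s$ there are $O(\sigma)$ factors, each at least $(1+O(1/\sigma))^{-1}$, because $m+1\ge\sigma^2/4$.
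- If $z<m$, balls move into the third cell, and the factors are the reciprocals of (7). The loads stay at least $\lambda-s/4-30\sigma$, while the third count stays at most $\lambda-s/2+3$. Since $s\ge140\sigma$, all moves are possible and all factors are at least 1.

For $z'\in\{z-u,z-2u\}$, log-concavity gives $\mu(z)\le e^{-Ld/80}\mu(z')$. Writing $a(z)=\mu(z)^{1/d}|g(z)|$, we get from (8)
$$a(z)\le e^{-L/80}\big(2a(z-u)+a(z-2u)\big)+C\big(b(z)+b(z-u)+b(z-2u)\big).$$
The maps $z\mapsto z-u$ and $z\mapsto z-2u$ are at most 8-to-1. Take $\ell_d$ norms over $z\notin I$ and add (9):
$$\|g(Z)\|_d\le C_L+9e^{-L/80}\|g(Z)\|_d.$$
For large $L$ the last term is absorbed into the left side. ∎

### 2.3 Proof of Theorem 2

The case $k=2$ is trivial. For $k\ge3$, the maximum over $A$ of $\|W_A-\theta\delta_A\|_d$ attains its minimum in $\theta$. By homogeneity it suffices to bound this minimum when $\|T-\mathbb ET\|_d\le1$.

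Call a set $P$ of cells *light* if its complement splits into two sets, each of probability at least $p_P/20$. Subsets of light sets are light, and every light set has $1-p_P\ge1/11$.

*A slope for each light set.* Let $P$ be light and non-empty, and condition on the totals of the three groups. The law of the counts within each group then depends only on that group's total. So the conditional expectation $G$ of $T-\mathbb ET$ has the form required in Lemma 3, with $g(N_P)=\mathbb E[W_P\mid N_P]$.

Conditioning in addition on the individual counts in $P$ gives $G+W_P-g(N_P)$. Hence $\|W_P-g(N_P)\|_d\le2$. Lemma 3 and $\mathbb EW_P=0$ now provide $\theta_P$ with
$$\|W_P-\theta_P\delta_P\|_d\lesssim1.\tag{10}$$

*Linear statistics.* If $h$ vanishes outside a light set $P$, then
$$\Big\|\sum_ih(i)\delta_i\Big\|_d\asymp\Big\|\sum_{l\le n}\varepsilon_lh(\omega_l)\Big\|_d.\tag{11}$$
The bound $\lesssim$ is symmetrisation. For the converse, write
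$$(1-p_P)h(\omega)=\mathbb E_{\omega'}\big[(h(\omega)-h(\omega'))\mathbf 1\{\omega'\notin P\}\big]$$
and apply Jensen's inequality and the contraction principle. By contraction again, the right side of (11) is monotone in the stochastic order of $|h(\omega_1)|$.

*One slope inside a light set.* Let $A$ be a non-empty proper subset of a light set $P$. Applying (10) to $A$, $P\setminus A$ and $P$ gives
$$\|(\theta_A-\theta_P)\delta_A+(\theta_{P\setminus A}-\theta_P)\delta_{P\setminus A}\|_d\lesssim1.$$
By (11), the first summand alone has norm $O(1)$. Thus
$$\|W_A-\theta_P\delta_A\|_d\lesssim1\qquad\text{for all }A\subseteq P.\tag{12}$$

*One slope overall.* Let $R=\{3,\dots,k\}$. If $R$ is light, take $\theta_0=\theta_R$.

Otherwise $p_2<p_R/20$, so every cell of $R$ has probability below $p_R/20$. Distribute these cells greedily into groups $R_1,R_2,R_3$ whose probabilities differ by at most $p_R/20$, with $R_1$ the likeliest. Each group has probability at least $0.3p_R$, and so splits into two parts of probability at least $p_R/8$. Hence $R_1\cup R_2$ and $R_1\cup R_3$ are light. Call their slopes $\theta_0$ and $\theta'$.

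By (12) with $A=R_1$, we have $|\theta_0-\theta'|\,\|\delta_{R_1}\|_d\lesssim1$. By (11), $\|\delta_A\|_d\lesssim\|\delta_{R_1}\|_d$ for $A\subseteq R_3$. So $\theta_0$ also serves the subsets of $R_3$.

In both cases $\|W_A-\theta_0\delta_A\|_d\lesssim1$ for all $A\subseteq R$. The remaining unions of blocks are the complements of these sets, and the sum over all cells is $T-\mathbb ET$. ∎

### 2.4 Lower Bound in Theorem 1

We need two elementary estimates. The bound on the binomial-to-Poisson ratio used in the first is known; see [5].

**Lemma 4.** (a) Let $p_A\le1/2$, and let the non-negative integers $(j_i)_{i\in A}$ have sum $J\le n$ with $(J-np_A)^2\le nd$. Then
$$\mathbb P(N_i=j_i\text{ for }i\in A)\ge\tfrac12e^{-2d}\prod_{i\in A}\mu_i(j_i).$$
(b) For every $i$, $\mathbb E\exp(\delta_i^2/(6n))\le1+2p_i$.

*Proof.* (a) Let $r(p,J)$ be the ratio of the $\mathrm{Binom}(n,p)$ and $\mathrm{Poisson}(np)$ probabilities of $J$. With $q=1-p$ and $\psi(x)=\log\frac{n-x}{nq}$,
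$$\log r(p,J)=\sum_{l=0}^{J-1}\psi(l)-\int_0^{np}\psi.$$
The function $\psi$ decreases and vanishes at $np$. Hence
$$-\frac{(J-np)^2}{nq}\le\int_{np}^J\psi\le\log r(p,J)\le\psi(0)=-\log q.$$
The multinomial probability divided by $\prod_{i\in A}\mu_i(j_i)$ equals $r(p_A,J)/\prod_{i\in A}r(p_i,j_i)$. This is at least $e^{-2d}\prod_{i\in A}(1-p_i)\ge e^{-2d}/2$.

(b) Drop the index, and let $\delta'$ be a centred $\mathrm{Binom}(n-1,p)$ variable. For any function $F$,
$$\mathbb E[\delta F(\delta)]=npq\,\mathbb E[F(\delta'+q)-F(\delta'-p)].$$
Take $F(x)=xe^{x^2/(6n)}$. Then $F'(x)\le e^{x^2/(2n)}\le e^{1+\delta'^2/n}$ for $|x-\delta'|\le1$. Hoeffding's inequality gives $\mathbb Ee^{\delta'^2/n}\le3$. Therefore $\mathbb Ee^{\delta^2/(6n)}-1\le\mathbb E[\delta F(\delta)]/(6n)\le2p$. ∎

**Proposition 2.** For any multinomial vector with at least two cells, let $V_i$ be centred functions of $N_i$ such that $\|V_A\|_d\le1$ for all sets $A$. Then $\inf_\theta\langle V-\theta\delta\rangle\lesssim1$.

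*Proof. Step 1: truncation.* Since $d\ge2$,
$$\sum_i\mathbb E|V_i|^d\le\mathbb E\Big(\sum_iV_i^2\Big)^{d/2}\le\mathbb E\Big|\sum_i\varepsilon_iV_i\Big|^d\le2^d.\tag{13}$$
Let $U_i=V_i\mathbf 1\{|V_i|\le6\}$. Then $\sum_i\mathbb P(|V_i|>6)\le3^{-d}$ and $\sum_i|\mathbb EU_i|\le1$. Taking $t=6$ in the definition of the functional gives
$$\langle V-U\rangle\le6+\sum_i\frac{2^d\,\mathbb E|V_i|^d}{d\,6^{d-1}}\le8.\tag{14}$$

*Step 2: change of measure.* Regard $V_i,U_i,\delta_i$ as functions on $\{0,\dots,n\}$. Call a family of laws $\nu_i$ on this set *balanced* if $\sum_i\mathbb E_{\nu_i}\delta_i=0$. Put
$$S(\nu)=\sum_i\mathbb E_{\nu_i}U_i,\qquad \mathcal I(\nu)=\sum_i\mathrm{KL}(\nu_i\|\mu_i).$$
We claim that $S(\nu)\le C_0$, an absolute constant, whenever $\nu$ is balanced and $\mathcal I(\nu)\le d$.

For any functions $h_i$, the entropy inequality gives $\sum_i\mathbb E_{\nu_i}h_i\le d+\sum_i\log\mathbb E_{\mu_i}e^{h_i}$. Apply it to $h_i=d\,\mathbf 1\{|V_i|>6\}$ and, using Lemma 4(b), to $h_i=\delta_i^2/(6n)$. We obtain
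$$\sum_i\nu_i(|V_i|>6)\le2,\qquad\sum_i\mathbb E_{\nu_i}\delta_i^2\le12nd.$$

Draw independent $\xi_i\sim\nu_i$. Independently, put each cell into a random set $A$ with probability $\beta=1/2400$. The sum $Z=\sum_{i\in A}U_i(\xi_i)$ has mean $\beta S(\nu)$, which we may assume is at least 12. Its centred summands are independent and bounded by 12, so
$$\mathbb E(Z-\mathbb EZ)^4\le3(\operatorname{Var}Z)^2+144\operatorname{Var}Z\le3(\mathbb EZ^2)^2.$$
Thus $\mathbb EZ^4\le29(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, $|Z|\ge\beta S(\nu)/2$ with probability at least $1/60$.

Let $\Xi=\sum_{i\in A}\log(\nu_i(\xi_i)/\mu_i(\xi_i))$. Since $\mathbb Ee^{-\Xi}\le1$, we have $\mathbb E\Xi_+\le d+1$. Markov's inequality bounds five bad events as follows. Balance is used in the third and fourth rows.

| Event | Probability at most |
|---|---|
| $V_i(\xi_i)\ne U_i(\xi_i)$ for some $i\in A$ | $2\beta$ |
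| $p_A>1/2$ | $2\beta$ |
| $\sum_{i\in A}\xi_i>n$ | $\beta$ |
| $(\sum_{i\in A}\delta_i(\xi_i))^2>nd$ | $12\beta$ |
| $\Xi>d/\beta$ | $2\beta$ |

The total is below $1/120$. So for some fixed $A$, with probability at least $1/120$ over $\xi$, no bad event occurs and $|Z|\ge\beta S(\nu)/2$. Lemma 4(a) transfers this event to the multinomial law:
$$1\ge\mathbb E|V_A|^d\ge\big(\beta S(\nu)/2\big)^d\,e^{-2d-d/\beta}/240.$$
This proves the claim.

*Step 3: the multiplier.* Let $t=C_0+1$. Every balanced family satisfies
$$S(\nu)\le t\,(1+\mathcal I(\nu)/d).\tag{15}$$
For $\mathcal I=\mathcal I(\nu)>d$ this follows by applying the claim to the mixtures $(d/\mathcal I)\nu_i+(1-d/\mathcal I)\mu_i$.

Put $\psi_i(\theta)=\log\mathbb E\exp(\frac dt(U_i-\theta\delta_i))$. Their sum tends to infinity as $|\theta|\to\infty$; choose a minimiser $\theta$. The corresponding exponentially tilted laws $\nu_i$ are balanced, because the derivative in $\theta$ vanishes. By (15),
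$$\sum_i\psi_i=\frac dtS(\nu)-\mathcal I(\nu)\le d.$$
Jensen's inequality gives $\psi_i\ge\frac dt\mathbb EU_i$, so $\sum_i(\psi_i)_+\le2d$. Finally, $\|(t+U_i-\theta\delta_i)_+\|_d\le te^{\psi_i/d}$. Hence $\langle U-\theta\delta\rangle\le e^2t$, and adding (14) completes the proof. ∎

We can now finish Theorem 1. Assume $\|T-\mathbb ET\|_d\le1$ and $k\ge3$, since the case $k=2$ is immediate. Let $V_B=W_B-\theta_0\delta_B$, with $\theta_0$ from Theorem 2.

Merge cells 1 and 2, and put the zero function on the merged cell. After division by an absolute constant, Proposition 2 applies to the resulting family and to its negative. Restoring the entry $\pm V_{\{1,2\}}$ increases the functional by at most $\|V_{\{1,2\}}\|_d\lesssim1$. Therefore $M_d\lesssim1$. ∎

## 3 Applications

### 3.1 Proof of Theorem 4

**Decomposition.** For a non-empty set $B$ of cells define
$$Q_{[B]}=\frac1{np_B}\sum_{a\ne b}(\mathbf 1_B(\omega_a)-p_B)(\mathbf 1_B(\omega_b)-p_B),\qquad Q_i=Q_{[\{i\}]}.$$
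Each $Q_i$ is a centred function of $N_i$, and
$$\frac{N_i(N_i-1)}{\lambda_i}-2N_i\le Q_i,\qquad|Q_i|\le\frac{\delta_i^2+N_i+\lambda_i}{\lambda_i}.\tag{16}$$
We have $\chi^2-(k-1)=Q+\Lambda$, where
$$Q=\sum_iQ_i=\sum_i\frac{N_i(N_i-1)}{\lambda_i}-(n-1),\qquad\Lambda=\sum_{l\le n}\Big(\frac1{\lambda_{\omega_l}}-\frac kn\Big).$$

Resample each ball with probability $1/2$ and take the conditional expectation. This contraction of $L_d$ maps $Q+\Lambda$ to $Q/4+\Lambda/2$. Hence $\|Q+\Lambda\|_d\asymp\|Q\|_d+\|\Lambda\|_d$. By (2), $\|\Lambda\|_d\asymp A_3$. It remains to prove
$$\|Q\|_d\asymp D:=d+A_1+A_2.$$
We will use $\sqrt{dk}\le2A_2$, and $d\,x^{1/d}\lesssim d+\sqrt{dx}$ for $x\ge0$.

**Upper Bound.** Call a count $j$ in cell $i$ *crowded* if $j\ge\max(2,e^6\lambda_i)$.

The restrictions of the $Q_i$ to uncrowded counts are uniformly subexponential. They are bounded by 3 when $e^6\lambda_i\le2$; otherwise use (16) and Bernstein's inequality. By Lemma 1, their centred sum has moment generating function at most $e^{Cks^2}$ for $|s|\le c$. Its norm is therefore $O(\sqrt{dk}+d)$.

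At a crowded count $j$ we have $|Q_i|\le2v_{ij}$, where $v_{ij}=j^2/\lambda_i$. Also $\mu_i(j)\le(e\lambda_i/j)^j\le(\lambda_i/j)^{5j/6}$. Let $\tau=CD$ with $C$ large. By (4) it suffices to show
$$\sum_i\sum_{j\text{ crowded}}\mu_i(j)\,\varphi(v_{ij}/\tau)\lesssim d.$$

*Terms with $j=2$.* Expand $\varphi$ and use $\mu_i(2)\le\lambda_i^2$ and $\sum_i\lambda_i^{2-s}\le d(sA_2/d)^s$. These terms sum to at most $d\sum_{s\ge2}(4eA_2/\tau)^s\lesssim d$.

*Terms with $j\ge3$ and $v_{ij}>\tau$.* Here $\varphi(v_{ij}/\tau)\le(2v_{ij}/\tau)^d$. For each $j\le d$ we have $\sum_i\mu_i(j)v_{ij}^d\le e^jA_1^d$. For crowded $j>d$ we have $\mu_i(j)v_{ij}^d\le e^{6d}j^de^{-5j}$, and these terms sum to at most $k\cdot O(d)^d$. The total contribution is $O(D/\tau)^d\le1$.

*Terms with $j\ge3$ and $v_{ij}\le\tau$.* Here $j\le J:=\sqrt{\lambda_i\tau}$. We claim that $J\log(J/\lambda_i)\ge6d$. Otherwise $J<d$, and the index $\lfloor J\rfloor$ gives $A_1\ge e^{-6}\tau/4$, contradicting the choice of $C$.

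Since $(\log x)/x$ decreases for $x\ge e$, the claim implies $dv_{ij}/\tau\le(j/6)\log(j/\lambda_i)$. Using $\varphi(x)\le d^2x^2e^{dx}$, we get
$$\mu_i(j)\varphi(v_{ij}/\tau)\le(d/\tau)^2j^2(\lambda_i/j)^{2j/3-2}\le(d/\tau)^2j^2e^{12-4j}.$$
The sum over $i$ and $j$ is $O(kd^2/\tau^2)=O(d)$.

**Lower Bound.** For a non-empty proper subset $A$ of the cells, direct computation gives
$$\mathbb E[Q\mid(N_i)_{i\in A}]=\sum_{i\in A}Q_i+Q_{[A^c]},\qquad Q_{[A^c]}=p_A\,\mathbb E[Q\mid N_A].$$
So every partial sum of the $Q_i$ has norm at most $2\|Q\|_d$. As in (13),
$$\Big(\sum_i\|Q_i\|_d^d\Big)^{1/d}\le\Big\|\sum_i\varepsilon_iQ_i\Big\|_d\le4\|Q\|_d.\tag{17}$$

*The term $d$.* Since $p_k\le1/2$, all moments of $\mathbf 1\{\omega_1=k\}-p_k$ are non-negative. So, as in [15], the expansion of $\mathbb EQ_k^d$ has only non-negative terms. Keep those in which $d$ distinct balls appear twice each. Counting derangements shows that there are at least $\binom nd(d!)^2/3$ of them, and each equals $((1-p_k)/n)^d$. Hence $\|Q\|_d\gtrsim d$.

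*Cells with $\lambda_i>1/4$.* Let there be $k'$ of them. All but at most one have $p_i\le1/2$. For those, $\mathbb EQ_i^2=2(1-1/n)(1-p_i)^2\ge1/4$, and $\mathbb EQ_i^4\lesssim1$ by (16). Thus $\mathbb E|Q_i|\gtrsim1$. By Jensen's inequality and (17), $\|Q\|_d\gtrsim\|\sum_{i<k'}\varepsilon_i\|_d$. Together with the previous step this gives
$$\|Q\|_d\gtrsim d+\sqrt{dk'}.\tag{18}$$

*The term $A_1$.* Fix $2\le j\le d$. If $\lambda_i\le j/8$, then $Q_i\ge j^2/(4\lambda_i)$ when $N_i=j$, and $\mu_i(j)\ge e^{-d}(\lambda_i/j)^j$. By (17), these cells contribute $O(\|Q\|_d)$ to $A_1$. The other cells contribute at most $8d\,k'^{1/d}$, which (18) covers.

*The term $A_2$.* Cells with $\lambda_i>1/4$ contribute $O(d+\sqrt{dk'})$. The remaining sums are over cells with $\lambda_i\le1/4$. For these, $\lambda_i^2/6\le\mu_i(2)\le\lambda_i^2$, and $Q_i\ge1/\lambda_i$ when $N_i=2$.

Let $Z=\sum_i\varepsilon_i\mathbf 1\{N_i=2\}/\lambda_i$. By contraction and (17), $\|Z\|_d\le4\|Q\|_d$. The expansion of $\mathbb EZ^d$ has non-negative terms, each involving at most $d/2$ cells. Since $d\le n$, Lemma 4(a) applies to every term. So the version of $Z$ with independent counts also has norm $O(\|Q\|_d)$. Take $t=C\|Q\|_d$ with $C$ large. By (1),
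$$\sum_i\log(1+y_i)\le d,\qquad y_i=\mu_i(2)\sum_{s=2,4,\dots,d}\binom ds(\lambda_it)^{-s}\le\lambda_i^2\Big(1+\frac1{\lambda_it}\Big)^d.$$

We check that $y_i\le1$, using $A_1\lesssim\|Q\|_d$. Put $\gamma=\log(1/\lambda_i)$.

- If $\gamma\ge d$, then $\lambda_i^{2/d}\le e^{-2}$ and $t\ge A_1\ge2\lambda_i^{2/d-1}$. Hence $y_i\le(e^{-2}+1/2)^d$.
- If $\gamma<d$, the index $j=\lceil\sqrt{d/\gamma}\rceil$ gives $A_1\gtrsim d/(\lambda_i\gamma)$. So $t\ge d/(\lambda_i\gamma)$, and $y_i\le\lambda_i^2e^\gamma\le1$.

Consequently $\sum_iy_i\le2d$, and $\sum_i\lambda_i^{2-s}\le12d(st/d)^s$ for even $s\in[2,d]$. Hölder's inequality extends this to all real $s\in[2,d]$, with $t$ replaced by $O(t)$. Therefore $A_2\lesssim\|Q\|_d$. ∎

### 3.2 Proof of Corollary 1

When $\lambda\ge1$, the sums over $i$ in $A_2$ and $A_3$ are at most $2k$. Hence $d+A_2+A_3\asymp d+\sqrt{dk}$.

Put $a=\max_{2\le j\le d}(j^2/\lambda)(\lambda/j)^{j/d}$, so that $a\le A_1\le k^{1/d}a$ and $a\le d^2$. If $k\le d^6$, then $k^{1/d}\lesssim1$. Otherwise $d^2k^{1/d}\lesssim\sqrt{dk}$. In both cases $A_1$ may be replaced by $a$ in the estimate.

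An index $j\asymp d/\log(2+d/\lambda)$ gives $a\gtrsim d^2/(\lambda\log^2(2+d/\lambda))$. Conversely, indices $j\le\sqrt{\lambda d}$ contribute $O(d)$. For larger indices, $(\lambda/j)^{j/d}\le\exp(-j\log(d/\lambda)/(2d))$, and maximising over $j\le d$ gives the matching upper bound. ∎

## 4 Conclusion

For every additive multinomial statistic and every real $d\ge2$, the $d$-th root of the absolute central moment is determined, up to absolute constants, by the single cells and the joint law of the two likeliest cells. The remaining dependence is captured by one multiplier for each tail.

The constant in the lower bound produced by this proof is very small, and a numerically useful value is still missing. The proof does not cover $1\le d<2$ or sampling without replacement. For Pearson's statistic with $d>n$, Theorem 1 applies, but I have not reduced it to a closed form.
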